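# What commutativity alone implies: specialization matrices and Dempster's rule on refined frames.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Klawonn and Smets proved that a specialization matrix commuting with every Dempster conditioning is an instance of Dempster's rule of combination. We drop the conditionings and ask whether matrices that merely commute with each other can be explained by the unnormalized rule acting on a refined frame. Two matrices always can, and mixtures of monotone maps may be added as long as the family commutes. Three matrices need not, even on four elements, and on larger frames every explanation can be almost entirely wrong. The existence of an explanation from the vacuous prior is undecidable for twelve matrices on a fixed frame. It is undecidable for three matrices if the frame may vary and the transfers of mass must also be reproduced. With normalization, every finite commuting list with positive diagonals can be explained, but nearly total conflict may be required.

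## 1. INTRODUCTION.

Klawonn and Smets (1992) describe the impact of evidence by a specialization matrix. They show that the matrices commuting with all Dempster conditionings are those of Dempster's rule of combination, and conclude that the rule essentially comes from commutativity. Other justifications were given by Smets (1990), Klawonn and Schwecke (1992) and Wilson (1993).

Their argument assumes more than the irrelevance of order. It also assumes that Dempster's conditioning applies on the very frame where beliefs are recorded. But Dempster's rule does not commute with coarsening, and it is meant for frames fine enough to discern the interaction of the evidence (Shafer 1976). A dynamic that violates the rule may therefore be the projection of one that obeys it. For a single update this is always so (Kruse, Nauck and Klawonn 1991). We ask whether it is so for a whole order-independent dynamic. A positive answer would mean that the rule has no observable content beyond specialization and commutativity.

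Sections 2 and 3 formalize the question. In section 4, we show that the answer is positive for **two kinds of evidence**, each occurring any number of times, and for any number of kinds under a monotonicity assumption. In section 5, we show that it is negative for **three kinds**, and determine the order of the worst failure. In section 6, we prove that **no decidable condition** captures exactly what must be added to commutativity. Section 7 treats normalization.

The threshold has analogues elsewhere. Two commuting Hilbert space contractions have commuting unitary dilations (Andô 1963), while three need not (Parrott 1970). Higher rank graphs behave similarly (Kumjian and Pask 2000). Those results concern other structures and are not used here. Our question is an instance of the realizable monotonicity problem of Fill and Machida (2001), for laws generated by commuting matrices.

## 2. SPECIALIZATIONS AND REFINEMENTS.

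Let $\Omega$ be a finite frame. A **basic belief assignment** (bba) is a nonnegative row vector $m$, indexed by the subsets of $\Omega$, with sum 1. The sets of positive mass are its focal sets, and $\emptyset$ may be one of them. The **vacuous** bba has $m(\Omega)=1$. Until section 7, **Dempster's rule** is unnormalized:

$$(m\oplus m')(C)=\sum_{A\cap B=C}m(A)\,m'(B).$$

In the proofs we treat a bba as the law of a random set. Then $\oplus$ corresponds to intersecting independent random sets.

A **specialization matrix** is a stochastic matrix $S$ with $s(A,B)=0$ unless $B\subseteq A$. The bba $m\cdot S$ is called a specialization of $m$.

A **refinement** is a finite set $\Theta$ with a map $\rho$ onto $\Omega$. The **projection** $m^{\downarrow}$ of a bba on $\Theta$ is obtained by moving the mass of each $X$ to $\rho(X)$.

A **Dempster model** for $p$ pieces of evidence consists of a refinement, a prior bba $m^*$ on it, and bbas $b_1,\dots,b_p$ on it. For the corpus $I\subseteq\{1,\dots,p\}$ it predicts

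$$\hat m_I=\Big(m^*\oplus\bigoplus_{t\in I}b_t\Big)^{\downarrow}.$$

Let $S_1,\dots,S_p$ be a list of commuting specialization matrices, and put $m_I=m\cdot\prod_{t\in I}S_t$. The model **represents** the list from $m$ if $\hat m_I=m_I$ for all $I$.

A commuting family is **representable** from $m$ if every finite list drawn from it, repetitions allowed, is represented by some model. Pieces of evidence with the same matrix are said to be of the same **kind**.

## 3. DEMPSTER MODELS IN THE VIEW OF COUPLINGS.

A **field** on a partially ordered set is a family of jointly distributed random subsets $A_u$ of $\Omega$ such that $A_v\subseteq A_u$ whenever $u\le v$.

**Lemma 1:** Bbas $\hat m_I$ are the predictions of a Dempster model if and only if they are the laws of a field $(A_I)$ on the subsets of $\{1,\dots,p\}$.

*Proof.* Given a model, draw $X,E_1,\dots,E_p$ independently from $m^*,b_1,\dots,b_p$. The required field is

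$$A_I=\rho\Big(X\cap\bigcap_{t\in I}E_t\Big).\tag{1}$$

Conversely, given a field, let $\Theta$ consist of the pairs $(\omega,J)$ with $J\subseteq\{1,\dots,p\}$, and let $\rho(\omega,J)=\omega$. Let $m^*$ be the law of $X=\{(\omega,J):\omega\in A_J\}$. Let $b_t$ give mass 1 to $E_t=\{(\omega,J):t\in J\}$. The right side of (1) is then $\bigcup_{J\supseteq I}A_J=A_I$. QED

A matrix describes transfers of mass as well as the resulting beliefs. We call a representation **faithful** if its field (1) also reproduces the transfers:

$$P(A_I=A,\ A_{I\cup\{t\}}=B)=m_I(A)\,s_t(A,B)\qquad(t\notin I).$$

For $k$ kinds and $n\in\mathbb N^k$, write $m_n=m\cdot S_1^{n_1}\cdots S_k^{n_k}$ and $|n|=\sum n_i$. Let $e_i$ denote the unit vectors. By Lemma 1, **the family is representable exactly when, for every $N$, there is a field on the grid $\{0,\dots,N\}^k$ with laws $m_n$.** In one direction, consider the corpora made of the first $n_i$ pieces of each kind. In the other, let $A_I$ depend only on the numbers of pieces of each kind in $I$. Both passages preserve faithfulness.

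Some of our examples are described on a finite poset $P$ with greatest element $\top$ and least element $\bot$. We transfer them to the frame $\Omega=P\setminus\{\top\}$ by identifying $x$ with

$$D(x)=\{z\in P:z\not\ge x\}.\tag{2}$$

Then $D(x)\subseteq D(y)$ if and only if $x\le y$. Moreover $D(\top)=\Omega$ and $D(\bot)=\emptyset$. Commuting stochastic matrices on $P$ that only move downward thus become commuting specialization matrices. Unless stated otherwise, they leave all remaining subsets fixed.

**Note:** With an infinite refinement, one model serves for all lists, and pieces of the same kind have the same law. By compactness, fields on all finite grids yield a field on $\mathbb N^k$. Let $\Theta$ consist of the tuples $(\omega,F_1,\dots,F_k)$ with each $F_i$ a finite subset of $[0,1]$. Let $X$ contain those with $\omega\in A_{(|F_1|,\dots,|F_k|)}$. A piece of kind $i$ states that $u\in F_i$, for an independent uniform $u$. Conversely, (1) defines a field for random sets on any refinement, provided their projections are measurable. So the negative results below do not depend on $\Theta$ being finite.

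## 4. WHEN COMMUTATIVITY IS ENOUGH.

For two kinds of evidence, no assumption about conditioning or minimal commitment is needed. The proof uses the local resampling step of Diaconis and Fill (1990).

**Theorem 1: Two kinds of evidence.**

Any two commuting specialization matrices are faithfully representable from every prior.

*Proof.* Let $R=S_1S_2=S_2S_1$. Consider paths from $(0,0)$ to $(N,N)$ with steps $e_1$ and $e_2$. Call a path good if the sets on it form a Markov chain with initial law $m$ and with transition matrix $S_i$ on each step $e_i$. Start by drawing such a chain on the path through $(N,0)$.

Suppose a good path contains $n$, $n+e_1$ and $n+e_1+e_2$. Given all the sets drawn so far, with $A_n=A$ and $A_{n+e_1+e_2}=C$, draw $A_{n+e_2}=B$ with probability

$$s_2(A,B)\,s_1(B,C)\,/\,r(A,C).$$

The denominator is almost surely positive. In the law of the old path, summing over $A_{n+e_1}$ leaves the factor $r(A,C)$. The new draw replaces this factor by $s_2(A,B)s_1(B,C)$. Hence the path through $n+e_2$ is good.

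After $N^2$ such moves we reach the path through $(0,N)$. Every grid point has been drawn once, and every grid edge has belonged to a good path. The sets therefore form a faithful field. QED

Call $S$ a **monotone mixture** if $s(A,B)=P(f(A)=B)$ for a random map $f$ that satisfies $f(A)\subseteq A$ and preserves inclusion. The matrices of Dempster's rule are the case $f(A)=A\cap E$. Another example is the inference that discards one hypothesis once another has been excluded.

**Theorem 2: Any number of kinds.**

A commuting family in which all but at most two matrices are monotone mixtures is representable from every prior.

*Proof.* Fix a list. Theorem 1 gives a field $(B_I)$ that accounts for the pieces of the exceptional kinds and ignores the others. For every other piece $t$, draw its map $f_t$ independently. If $t_1<\dots<t_r$ are those pieces in $I$, put

$$A_I=f_{t_r}\circ\dots\circ f_{t_1}(B_I).$$

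By commutativity, $A_I$ has law $m_I$. Adding a piece to $I$ either shrinks $B_I$ or inserts a map that shrinks its argument. The subsequent maps preserve the inclusion, so $(A_I)$ is a field. QED

In both theorems the refinement and the $b_t$ of Lemma 1 do not depend on the prior. By mixing the models obtained for priors with one focal set, $m^*$ can be taken linear in $m$.

## 5. THREE KINDS OF EVIDENCE.

We first derive an inequality that Dempster's rule satisfies on every refinement. It rests on the fact that three bits cannot be pairwise different, as in Specker (1960).

Let $\Omega_4=\{0,1,2,3\}$, and let $i,j,k$ stand for $1,2,3$ in some order. The **pairs of type $i$** are $\{0,i\}$ and $\{j,k\}$.

**Lemma 2:** If $A_{ij}\subseteq A_i\cap A_j$ for all $i<j$, then at most five of the six statements "$A_i$ is a pair of type $i$" and "$A_{ij}$ is $\{i\}$ or $\{j\}$" are true. Consequently every Dempster model over $\Omega_4$ satisfies

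$$\sum_i\big[\hat m_i(\{0,i\})+\hat m_i(\{j,k\})\big]+\sum_{i<j}\big[\hat m_{ij}(\{i\})+\hat m_{ij}(\{j\})\big]\le5.\tag{3}$$

*Proof.* Suppose all six hold. If $A_{ij}=\{i\}$, then $A_i=\{0,i\}$ and $A_j=\{i,k\}$. The case $A_{ij}=\{j\}$ is symmetric. So of any two among $A_1,A_2,A_3$, exactly one contains 0, which is impossible. Taking expectations in the field (1) gives (3). QED

For $\theta\in[0,1]$, define $S_j^\theta$ as follows.

1. The mass of $\Omega_4$ is divided equally between the two pairs of type $j$.
2. A pair of type $i\ne j$ has exactly one element in $\{i,j\}$. A fraction $\theta$ of its mass goes to that singleton, and the rest goes to its other singleton.
3. All other masses go to $\emptyset$.

Let $m_J^\theta$ be the bba obtained from the vacuous prior by applying $S_j^\theta$ once for each $j\in J$.

**Theorem 3: Failure on four elements.**

The matrices $S_1^\theta,S_2^\theta,S_3^\theta$ commute. They are representable from the vacuous prior if and only if $\theta\le2/3$.

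*Proof.* The product $S_i^\theta S_j^\theta$ sends every set other than $\Omega_4$ to $\emptyset$. From $\Omega_4$ it gives $\theta/2$ to each of $\{i\},\{j\}$ and $(1-\theta)/2$ to each of $\{0\},\{k\}$. This is symmetric in $i$ and $j$. The left side of (3) equals $3+3\theta$, so representability requires $\theta\le2/3$.

Now let $\theta\le2/3$. With probability $3\theta/2$, draw $(x_1,x_2,x_3)$ uniformly among the six nonconstant triples of bits. Otherwise draw it uniformly among the two constant ones. Each bit is fair, and $P(x_i\ne x_j)=\theta$.

Put $A_0=\Omega_4$. Let $A_{e_i}$ be $\{0,i\}$ if $x_i=1$ and $\{j,k\}$ otherwise. Put $A_{e_i+e_j}=A_{e_i}\cap A_{e_j}$ for $i\ne j$, and $A_n=\emptyset$ elsewhere. This field has the required laws. QED

So the number two in Theorem 2 cannot be raised. One might hope instead to weaken its other assumption. Say that $S$ **preserves specialization** if $m'\cdot S$ is a specialization of $m\cdot S$ whenever $m'$ is a specialization of $m$. Monotone mixtures have this property, but it is not sufficient.

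**Theorem 4: Failure for order-preserving matrices.**

There are three commuting specialization matrices that preserve specialization and are not representable from the vacuous prior.

*Proof.* An *assignment* gives bits $x_i$ to at most two of the indices $1,2,3$. It lies below its restrictions, and the empty assignment is $\top$. A *pattern* is a triple of bits $(c_{12},c_{13},c_{23})$ with odd sum. It lies below the assignment $(x_i,x_j)$ when $c_{ij}=x_i+x_j$ modulo 2. Let $P$ be the poset so generated, with $\bot$ added.

The matrix $S_j$ acts as follows on an assignment that omits $j$. If it has at most one bit, a fair bit $x_j$ is added. If it has two, it moves to one of the two patterns below it, with equal probabilities. Everything else goes to $\bot$.

The product $S_iS_j$ sends $\top$ to a uniform $(x_i,x_j)$, sends $(x_k)$ to a uniform pattern, and sends everything else to $\bot$. So the matrices commute.

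In a field with the required laws, the states at $e_i$ define bits $x_i$, and the state at $e_i+e_j$ must be $(x_i,x_j)$. The state at $(1,1,1)$ must be a pattern with $c_{ij}=x_i+x_j$ for all $i<j$. Its sum would be even, so no such field exists.

It remains to extend the matrices to the frame (2). The union of the sets of two assignments is the set of their common part. Hence every $A\subseteq\Omega$ contains a largest set $A^\circ$ that is either empty or the set of an assignment. Give $A$ the row of $A^\circ$. This leaves the rows already defined unchanged and preserves commutativity.

Since $A\mapsto A^\circ$ preserves inclusion, it suffices to couple, in the right order, the images of an assignment and of an extension of it by one bit. This is trivial when the extension goes to $\bot$. For $\top>(x_i)$, use the same new bit $x_j$. For $(x_i)>(x_i,x_k)$, couple $(x_i,x_j)$ with the pattern having $c_{ij}=x_i+x_j$ and $c_{ik}=x_i+x_k$. QED

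Dempster's rule might still be a good approximation. To examine this, define the **overlap** of two bbas as $\operatorname{ov}(m,m')=\sum_A\min(m(A),m'(A))$. It is 1 for equal bbas and 0 for bbas with no common focal set. Write $\hat m_n$ for the prediction of a model given the first $n_i$ pieces of each kind $i$.

We use the following theorem of Klazar and Marcus (2007), which Methuku and Pálvölgyi (2017) applied to forbidden subposets. *Let $\Pi\subset\mathbb Z^3$ be finite, with no two points agreeing in any coordinate. There is a constant $C$ such that every subset of $\{0,\dots,N\}^3$ with more than $C(N+1)^2$ points contains a copy of $\Pi$ with the same strict order in each coordinate.*

**Theorem 5: The size of the failure.**

There is a constant $C$ with the following property. For every $N\ge1$ there are three commuting specialization matrices on a frame of $4N^3+3N+1$ elements such that, from the vacuous prior, $m_n(\emptyset)=0$ for all $n$, and every Dempster model satisfies

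$$\frac1{(N+1)^3}\sum_{n\in\{0,\dots,N\}^3}\operatorname{ov}(m_n,\hat m_n)\le\frac C{N+1}.$$

The order in $N$ is optimal: for arbitrary bbas $m_n$, some model has overlap at least $1/(3N+1)$ at every $n$ in the grid.

*Proof.* The frame is the disjoint union of three *clocks* $\{1,\dots,N\}$, one copy of $\Omega_4$ for each $a\in\{1,\dots,N\}^3$, and one element that is never removed.

The matrix $T_i$ does nothing if clock $i$ is empty. Otherwise it removes the least remaining element $t$ of that clock and applies $S_i^\theta$, with $\theta=1$, independently in every copy with $a_i=t$. Only $T_i$ changes clock $i$, and the actions on each copy commute. So the $T_i$ commute. Under $m_n$, copy $a$ has law $m_J^1$, where $J=\{i:n_i\ge a_i\}$.

Let $(A_n)$ be the field of any model, and let $\Gamma$ be the random set of $n$ for which $A_n$ is a focal set of $m_n$. Then

$$\operatorname{ov}(m_n,\hat m_n)\le P(n\in\Gamma).$$

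Let $\Pi$ consist of six points $x^1,x^2,x^3,y^{12},y^{13},y^{23}$, with $y^{ij}=y^{ji}$. In coordinate $k$, with $i<j$ the other indices, order them by

$$x^i<x^j<y^{ij}<x^k<y^{ik}<y^{jk}.$$

Then $x^i\le y^{ij}$ in all coordinates.

Suppose $\Gamma$ contains a copy of $\Pi$. For each $k$, let $a_k\ge1$ be the $k$-th coordinate of its point $x^k$. For this $a$, we have $J=\{i\}$ at $x^i$ and $J=\{i,j\}$ at $y^{ij}$. The traces of the six corresponding sets on copy $a$ make all six statements of Lemma 2 true, a contradiction. Hence $|\Gamma|\le C(N+1)^2$, and the bound follows by taking expectations.

For the last claim, draw $L$ uniformly in $\{0,\dots,3N\}$. Put $A_n=\Omega$ for $|n|<L$ and $A_n=\emptyset$ for $|n|>L$. For $|n|=L$, draw $A_n$ from $m_n$. This is a field, and $\hat m_n\ge m_n/(3N+1)$. QED

In the worst case, then, the best model improves only by a constant factor on one that guesses how many pieces of evidence will arrive.

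## 6. THE MISSING REQUIREMENT IS NOT DECIDABLE.

One could try to characterize the representable families by adding inequalities like (3) to commutativity. For each $N$ this is possible, since the existence of a field on the grid is a linear program. We show that no effective criterion covers all $N$.

We use Matiyasevich's nine unknowns theorem (Jones 1982): *there is an integer polynomial $Q(a,n_1,\dots,n_9)$ such that the set of $a\in\mathbb N$ for which $Q(a,n)=0$ has a solution $n\in\mathbb N^9$ is undecidable.* The same holds if we require $n\ne0$, since $n=0$ can be tested directly. Encoding polynomials by commuting matrices is a known technique (Bell et al. 2008). Here the polynomial must also control the existence of a field.

**Theorem 6: Undecidability on a fixed frame.**

There is a finite frame on which it is undecidable whether twelve commuting rational specialization matrices are representable from the vacuous prior. On this frame, no finite Boolean combination of real polynomial equations and inequalities in the entries defines the representable twelve-tuples.

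*Proof.* **The counters.** Let $d$ bound the degree of $Q^2$ in each $n_i$. Expand

$$1-Q(a,n)^2=\sum_{c\in\{0,\dots,d\}^9}\gamma_c\prod_i\binom{n_i}{c_i},$$

where the $\gamma_c$ are integer polynomials in $a$. A *counter* is an element of $\{0,\dots,d+1\}^9$. Put $\gamma_c=0$ if some $c_i=d+1$, and define

$$\eta=\frac1{3+3\sum_c\gamma_c^2},\qquad\theta_c=\frac23+\eta\gamma_c\in[0,1].$$

A *tick* of type $i$ replaces $c_i$ by $\min(c_i+1,d+1)$ with probability $1/2$, and otherwise does nothing. Let $c(n)$ be the counter reached from 0 after $n_i$ ticks of each type $i$. Then

$$\theta(n):=E\,\theta_{c(n)}=\frac23+\eta\,2^{-|n|}\big(1-Q(a,n)^2\big).$$

So $\theta(n)>2/3$ exactly when $Q(a,n)=0$.

**The poset.** Besides $\bot$, there are two sorts of states.

1. *Waiting* states $(c,J)$, with $J\subsetneq\{1,2,3\}$. We put $(c,J)\ge(c',J')$ when $c\le c'$ and $J\subseteq J'$.
2. *Active* states $[\sigma,B]$, with $\sigma\in\{0,1\}$ and $\emptyset\ne B\subseteq\Omega_4$. We put $[\sigma,B]>[\sigma',B']$ when $B\supsetneq B'$, whatever $\sigma$ and $\sigma'$ are.

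Every waiting state lies above every active state, so $\top=(0,\emptyset)$. We read $[\sigma,\emptyset]$ as $\bot$. The poset, and hence the frame, does not depend on $a$.

**The matrices.** For $i=1,\dots,9$, the matrix $R_i$ sends active states to $\bot$. From $(c,J)$ it first performs a tick of type $i$, giving $c'$. With probability $1/2$ it then moves to $(c',J)$. Otherwise it draws $\sigma$ with $P(\sigma=1)=\theta_{c'}$, draws $B$ from $m_J^\sigma$, and moves to $[\sigma,B]$.

For $j=1,2,3$, the matrix $T_j$ applies $S_j^\sigma$ to the set $B$ of an active state $[\sigma,B]$. It sends $(c,J)$ to $(c,J\cup\{j\})$ if $j\notin J$ and $|J|\le1$, and to $\bot$ otherwise.

The $T_j$ commute on waiting states by inspection, and on active states by Theorem 3. Any product involving an $R_i$ sends active states to $\bot$.

From a waiting state, $R_iR_{i'}$ leads to $\bot$ with probability $1/2$. It leads to a waiting state or to an active state with probability $1/4$ each, and in these two cases both ticks have been used. This is symmetric in $i$ and $i'$.

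Finally, $m_J^\sigma\cdot S_j^\sigma$ equals $m^\sigma_{J\cup\{j\}}$ if $j\notin J$ and $|J|\le1$, and is concentrated on $\emptyset$ otherwise. Hence $R_iT_j=T_jR_i$.

**The laws.** Write $(n,J)$ for the grid point with $n_i$ applications of $R_i$ and one application of each $T_j$, $j\in J\subsetneq\{1,2,3\}$. At all other grid points the state is $\bot$.

At $(n,J)$ the state is $(c(n),J)$ with probability $2^{-|n|}$. If $n\ne0$, it is active with probability $2^{-|n|}$. Otherwise it is $\bot$. Given that it is active, its set $B$ has law $m_J^{\theta(n)}$, because $m_J^\theta$ is affine in $\theta$.

**A field excludes solutions.** Take a field on a grid containing the points $(n,J)$, where $n\ne0$. If the state at $(n,J)$ is waiting, so is the state at $(n,\emptyset)$. These events have equal probability, so they coincide almost surely. The same holds for the event that the state differs from $\bot$.

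Therefore the seven states at the points $(n,J)$ are active on one common event of positive probability. Given this event, their sets decrease with $J$ and have laws $m_J^{\theta(n)}$. Lemma 2 gives $\theta(n)\le2/3$, so $Q(a,n)\ne0$.

**Without solutions there is a field.** Suppose $\theta(n)\le2/3$ for all $n\ne0$. Generate all the $c(n)$ from nine common sequences of ticks, so that $c(n)$ increases with $n$.

For each $n\ne0$, use Theorem 3 to draw sets $B_{n,J}$ that decrease with $J$ and have laws $m_J^{\theta(n)}$. Draw $\sigma_{n,J}$ from the conditional law of $\sigma$ given $B=B_{n,J}$ in the active state at $(n,J)$. The sets have sizes 4, 2 and 1 for $|J|=0,1,2$. Their inclusions are therefore strict, and the states $[\sigma_{n,J},B_{n,J}]$ decrease with $J$.

Independently draw $L\ge1$ with $P(L=l)=2^{-l}$. At $(n,J)$, put $(c(n),J)$ if $|n|<L$, and $[\sigma_{n,J},B_{n,J}]$ if $|n|=L$. Put $\bot$ everywhere else. Distinct $n$ with $|n|=L$ are incomparable, so this is a field. It has the required laws.

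**Conclusion.** The family is representable if and only if $Q(a,n)=0$ has no solution $n\ne0$. This proves undecidability.

The entries are rational functions of $a$ without real poles. A finite Boolean combination of polynomial conditions on them would select a finite or cofinite set of $a\in\mathbb N$. Such a set is decidable, which proves the second claim. QED

By the Tarski-Seidenberg theorem, it does not help to let the conditions quantify over bbas or matrices on frames of bounded size.

For faithful representations, undecidability begins immediately after Theorem 1. The proof goes through a marginal problem in the plane, whose connection with tilings is known (Goldstein et al. 2017). The difficulty is to prescribe exact marginals without knowing a tiling. We do so by hiding a colouring, in the manner of Goldreich, Micali and Wigderson (1991).

**Theorem 7: Undecidability for three kinds.**

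Given a finite frame and three commuting rational specialization matrices on it, it is undecidable whether they are faithfully representable from the vacuous prior.

*Proof.* **Periodic graphs.** Consider loopless graphs $G$ invariant under $\mathbb Z^2$, with finitely many vertices in each cell and edges only within a cell or between adjacent cells. Their 3-colourability is undecidable.

Indeed, tiling the plane by a finite set of Wang tiles is undecidable (Berger 1966), and it is a periodic satisfiability problem. Apply the usual local reduction of satisfiability to 3-colouring in each cell (Garey, Johnson and Stockmeyer 1976). To make the reference triangles agree, join each of their vertices to the two differently named ones in each adjacent cell.

**A local law.** Give each vertex of $G$ two horizontal segments in $\mathbb Z^2$, and each edge one vertical segment. We require that the arrangement have some period $M$, that parallel segments be at distance at least 2, and that the segment of an edge cross the four segments of its ends.

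To achieve this, enlarge the cells to square blocks and assign each edge to the cell of one of its ends. Let every segment span three blocks, centred on its own. Within a row or column of blocks, use separate even-numbered lines for all segments, repeating every four blocks.

Suppose $G$ has a proper colouring by $\mathbb Z/3$. Permute the colours uniformly at random. Independently for each vertex, split its colour into a uniformly random pair of summands, and label its two segments with them. Label the segment of an edge with the four summands of its ends.

At each site, record its position modulo $M$ and the labels of the segments through it. Shift the picture by a uniform vector modulo $M$. We obtain a random array $x$ over a finite alphabet. Consider its triples

$$\big(x(u-1,v),\ x(u,v-1),\ x(u,v)\big).\tag{4}$$

A triple meets at most one horizontal and one vertical segment. A vertical label is uniform among the $(s,s',t,t')$ with $s+s'\ne t+t'$. A horizontal label is either a prescribed component of it, or uniform and independent of it.

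So all triples have one rational law $\pi$, which does not depend on the colouring. This local description defines $\pi$ even when $G$ has no colouring. Its three marginals are equal. Call their common value $\alpha$, with support $X$.

Conversely, suppose arbitrarily large squares carry arrays whose triples all lie in the support of $\pi$. In such an array the positions are consistent, labels are constant along segments, and edge labels agree with the summands of their ends. Adding the summands colours arbitrarily large parts of $G$ properly. By compactness, $G$ is 3-colourable.

**The matrices.** Take four layers $\{\top\}$, $X$, $X^3$, $\{\bot\}$, each entirely above the next. From $\top$, the matrix $S_i$ stays with probability $1/2$ and otherwise draws from $\alpha$. From $x\in X$, it draws from $\pi$ conditioned on the $i$-th component being $x$. It sends $X^3$ to $\bot$.

The product $S_iS_j$ gives from $\top$ the mixture of $\top$, $\alpha$ and $\pi$ with weights $1/4$, $1/4$ and $1/2$. It sends all other states to $\bot$. So the matrices commute.

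If $G$ is colourable, take the random array $x$ and an independent $L\ge1$ with $P(L=l)=2^{-l}$. At $n\in\mathbb N^3$, put $\top$ if $|n|<L$, and $x(n_1,n_2)$ if $|n|=L$. Put the triple (4) at $(n_1,n_2)$ if $|n|=L+1$, and $\bot$ beyond. This is a faithful field.

Conversely, fix $l\ge1$ and take a faithful field on the grid with $N=l+1$. With positive probability, the state at $(l,0,0)$ lies in $X$ and every grid edge carries a transition of positive probability.

In such an outcome, if $|n|=l$ and the state at $n$ lies in $X$, then the state at $n+e_i$ is a triple in the support of $\pi$. The state at each grid point $n+e_i-e_j$ is the $j$-th component of that triple. These moves connect the level $|n|=l$. That level therefore gives an array on a triangle of side $l$ with all its triples in the support of $\pi$. As $l$ is arbitrary, $G$ is colourable. QED

## 7. THE EFFECT OF NORMALIZATION.

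Normalization discards the mass on $\emptyset$ and rescales the rest. This removes the obstructions above when the matrices have positive diagonals, that is, when they are invertible. The idea of conditioning on rare events in a larger space goes back to Diaconis and Zabell (1982).

**Theorem 8: The normalized rule.**

Let $S_1,\dots,S_p$ be commuting specialization matrices with positive diagonals, and let $m(\emptyset)<1$. There is a Dempster model such that $\hat m_I$ and $m_I$ agree after normalization, for every $I$.

*Proof.* For each nonempty set $B$ that is focal for some $m_I$, choose a focal set $B^*\supseteq B$ of $m$. As the diagonals are positive, $B^*$ is focal for every $m_J$.

For each pair $(I,B)$ with $B$ nonempty and focal for $m_I$, consider the deterministic field equal to $B^*$ at the proper subsets of $I$, to $B$ at $I$, and to $\emptyset$ elsewhere. Define its weight by downward induction on $I$:

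$$w(I,B)=\varepsilon^{|I|}m_I(B)-\sum_{J\supsetneq I}\ \sum_{C:\,C^*=B}w(J,C).$$

By induction, $w(I,B)=\varepsilon^{|I|}(m_I(B)+O(\varepsilon))$. So all weights are positive for small $\varepsilon>0$.

For every nonempty $B$, the fields with value $B$ at $I$ have total weight $\varepsilon^{|I|}m_I(B)$. Taking $I=\emptyset$, the weights sum to $1-m(\emptyset)$. Give the remainder to the field that is everywhere empty, and apply Lemma 1. QED

Large conflict cannot be avoided in general. Replace each $T_i$ of Theorem 5 by its mixture with the identity, giving the identity weight $1/(6N)$. The new matrices commute, have positive diagonals, and create no conflict from the vacuous prior.

At every grid point, the new bba gives at least $1/2$ to the focal sets of the old one. A model that reproduces the new bbas after normalization therefore satisfies $1-\hat m_n(\emptyset)\le2P(n\in\Gamma)$. Its conflict, averaged over the grid, is at least $1-2C/(N+1)$.

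## 8. CONCLUSIONS.

When updates are specialization matrices and the frame may be refined, commutativity and Dempster's rule are related as follows.

1. Commutativity alone yields the unnormalized rule for two kinds of evidence. It does so for any number of kinds if all but two are monotone mixtures.

2. For three kinds the rule has further testable content, such as inequality (3). Commutativity does not guarantee even a useful approximation.

3. This content has no decidable description. We proved this for twelve kinds on a fixed frame, and for three kinds on variable frames when the transfers are also prescribed.

4. For finite lists of matrices with positive diagonals, normalization erases the difference, at the possible price of nearly total conflict.

We leave open whether a failure occurs on frames of two or three elements, and whether the number twelve in Theorem 6 can be lowered to three.
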